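# Predicting Hidden Markov Models at an Iterated-Logarithm Rate, without Rank, Mixing or Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

How long must one trajectory of an unknown hidden Markov model (HMM) be before its next observation can be predicted? Dai et al. bound the length needed for squared Hellinger error $\epsilon$ by a multiple of $\epsilon^{-4}/(1-\lambda_2)$, under rank and positivity conditions. Universal compression gives order $\epsilon^{-1}\log(1/\epsilon)$ for stationary HMMs, and that logarithm cannot be removed from the expected KL risk. We show that, at any fixed confidence level and model size, order $\epsilon^{-1}\log\log(1/\epsilon)$ observations suffice for *every* HMM, and that this order is optimal. The constant is polynomial in the numbers of states and symbols. We also determine the cost of slow mixing: when $1/(1-\lambda_2)\le\tau\le t$, the minimax expected risk after $t$ observations has order $(\log\tau+\log\log t)/t$. The lower bounds hold as soon as there are 16 states and 16 symbols. Our results concern sample size, and we make no claim about running time.

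## 1 Introduction

A predictor reading an HMM sequence must learn the model and track the hidden state from the same data. The parameters may be unidentifiable, and some states may appear late or never. The filter may also remember its past for a long time even when the hidden chain mixes at once.

Dai et al. [1] study this task to explain in-context learning by language models. Their Theorem 1 adapts the spectral analysis of Hsu, Kakade and Zhang [2] to a single trajectory. It requires full-rank parameters, positive observation operators and a spectral gap. The strongest general guarantee we know is due to Han, Jiang and Wu [3], who assume only stationarity and obtain the optimal expected KL risk $\Theta(\log t/t)$. Their lower bound is driven by trajectories that have recently entered a new regime, so it leaves open the error on a typical trajectory.

This paper determines that error. It makes three contributions:

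1. We prove an **iterated-logarithm sample complexity for all HMMs**, with no condition on the transitions, emissions or initial distribution (Theorem 1).
2. We show that the **relaxation time enters the expected risk only through an additive logarithm**, without assuming filter stability (Theorem 2).
3. We give **matching lower bounds** for fixed model size. The iterated logarithm is needed even when $\lambda_2=0$ (Theorem 3).

## 2 The Prediction Problem

### 2.1 HMM Background

**Hidden Markov model:** The hidden chain $X_1,X_2,\dots$ takes values in $[M]$, with initial law $\pi$ and transition matrix $A$. Given the chain, the observations $O_s\in[L]$ are independent, and $O_s$ is drawn from row $X_s$ of the emission matrix $B$. Throughout, $M,L\ge2$.

**Mixing rate:** Let $\lambda_2$ be the second-largest modulus of an eigenvalue of $A$, counted with multiplicity. We allow $\lambda_2=1$.

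### 2.2 Setup

**Loss:** The target is $p_t=\mathbb P(O_{t+1}\in\cdot\mid O_{1:t})$. A predictor maps $O_{1:t}$ to a distribution $\hat p$ on $[L]$. As in [1], the loss is $H^2(p,q)=1-\sum_o\sqrt{p(o)q(o)}$, which is at most $\mathrm{KL}(p\|q)$.

**Sample complexity:** Let $t^*(\epsilon,\delta)$ be the least $t_0$ such that, for every $t\ge t_0$, some predictor satisfies

$$\mathbb P\big(H^2(p_t,\hat p)\le\epsilon\big)\ge1-\delta\tag{1}$$

for all $(\pi,A,B)$ with $M$ states and $L$ symbols.

## 3 Impact of Accuracy, Confidence and Mixing

### 3.1 Baseline Bounds

The table lists sufficient trajectory lengths for (1), with $M$ and $L$ fixed. The second row follows from [3] by Markov's inequality.

| Result | Assumptions | Length |
|---|---|---|
| Dai et al. [1], as stated | rank, positivity, spectral gap | $\dfrac{\log(1/\delta)}{(1-\lambda_2)\epsilon^4}$, times inverse powers of singular values |
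| Han, Jiang and Wu [3] | stationarity | $\dfrac{\log(1/\epsilon)+\log(1/\delta)}{\epsilon\delta}$ |
| Theorem 1 | none | $\dfrac{\log\log(1/\epsilon)+\log(1/\delta)}{\epsilon\delta}$ |

The statement in [1] is informal. It omits a dependence on the smallest entry of the observation operators, which is explicit in [2]. Without that dependence, a factor $1/\delta$ is necessary even for well-conditioned, positive, rapidly mixing models (Appendix F.3).

### 3.2 Main Results

Below, $C$, $c$ and $\epsilon_0$ are positive absolute constants.

**Theorem 1.** *For all $M,L\ge2$ and $\epsilon,\delta\in(0,1/4]$,*

$$t^*(\epsilon,\delta)\le C\,\frac{M^7(M+L)}{\epsilon\delta}\Big(M\log M+\log\frac L\delta+\log\log\frac1\epsilon\Big).$$

*The predictor is deterministic and needs to know only $M$, $L$ and $\delta$.*

**Theorem 2.** *For all $t\ge3$ and $\tau\ge2$, there is a predictor such that every HMM with $1/(1-\lambda_2)\le\tau$, from any initial law, satisfies*

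$$\mathbb E\,\mathrm{KL}(p_t\|\hat p)\le C\,\frac{M^6(M+L)}{t}\big(M\log M+\log L+\log\tau+\log\log t\big).$$

**Theorem 3.** *Let $M,L\ge16$.*

*(a) Let $\epsilon\le\epsilon_0$, $\delta\le1/4$ and $t=\lfloor10^{-4}\log\log(1/\epsilon)/(\epsilon\delta)\rfloor$. Every predictor violates (1) on some HMM with $\lambda_2=0$.*

*(b) Let $t\ge C$ and $2\le\tau\le t$. Every predictor has $\mathbb EH^2(p_t,\hat p)\ge c(\log\tau+\log\log t)/t$ on some HMM with $1/(1-\lambda_2)\le\tau$.*

Fix $M,L\ge16$. If $\delta$ is fixed, or more generally $1/\delta$ is at most a fixed power of $\log(1/\epsilon)$, Theorems 1 and 3(a) give

$$t^*(\epsilon,\delta)=\Theta\Big(\frac{\log\log(1/\epsilon)}{\epsilon\delta}\Big)\qquad(\epsilon\to0).$$

Thus mixing and conditioning do not affect the worst-case order at fixed confidence. Theorems 2 and 3(b) give the order of the expected risk, in both KL and squared Hellinger distance, for all $2\le\tau\le t$.

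### 3.3 Where the Iterated Logarithm Comes From

A mixture over a fine parameter grid pays $\log t$, because the grid has polynomially many points. We use the data to shrink the grid to a list of polylogarithmic size.

The key fact is that an HMM has at most $M^2$ relevant time scales. Between two of them, the block transition matrix is nearly idempotent. Moreover, once one hidden state is given, the later states at block boundaries are nearly independent given the observations.

To cross such a range of scales, we attach an auxiliary hidden state to each pair of blocks. The log-likelihood of the enlarged observations is close to a low-degree polynomial in the parameters. The auxiliary states can be simulated from the data after guessing only the first. Hence each range of scales multiplies the number of candidates by only a polylogarithmic factor.

## 4 Related Works

**Spectral learning.** The guarantees of [1, 2] come with polynomial-time algorithms and depend on singular values. For unrestricted HMMs, Sharan et al. [4] and Han, Jiang and Wu [3] give evidence that optimal rates cannot be reached in time polynomial in the model size.

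**Prediction from compression.** For stationary Markov chains, the expected KL risk is $\Theta(\log\log t/t)$ with two states [5] and $\Theta(\log t/t)$ with any larger fixed number [6]. Han, Jana and Wu [6] also study the role of the spectral gap for observed reversible chains. We take the use of suffixes of different lengths from [3, 6], and our $\log\tau$ lower bound adapts their construction.

**Likelihood fluctuations.** Iterated-logarithm bounds on likelihood ratios are known for Markov chains [7] and mixtures [8]. A recent preprint [9] states one for HMMs under regularity conditions. These results concern order estimation at a fixed true model. Our problem requires uniformity over degenerate models and accuracy at one specified future step.

**Tools.** Projective contraction and second exterior powers are standard in filter stability [10, 11], and Han and Marcus [12] use contraction to obtain analytic dependence on parameters. Kaijser [13] showed that a mixing chain can have an unstable filter. We also use a rank argument for perturbed identity matrices [14], fixed-share restarts [15] and a metric median [16].

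## 5 Discussion & Takeaways

**Typical trajectories are easier than the expected risk suggests:** The logarithm in the expected risk comes from short periods after new hidden states first appear. Outside those periods, only an iterated logarithm remains.

**Existing gaps:** When $\delta$ is very small, the term $\log(1/\delta)$ in Theorem 1 is not matched by our lower bound. The power of $M$ is worse than in [3], so Theorem 1 improves on that bound only when $\epsilon$ is small relative to the model size. Finally, our predictor uses exhaustive search and is not a practical replacement for the spectral algorithm.

# Appendices

**Table of Contents**

- Appendix A: Preliminaries
- Appendix B: The Time Scales of an HMM
- Appendix C: Crossing One Range of Scales
- Appendix D: A Short List of Models
- Appendix E: Proofs of Theorems 1 and 2
- Appendix F: Lower Bounds

## A Preliminaries

**Notations:** All implied constants are absolute. The norm $\|\cdot\|$ is the maximum norm on column vectors and the induced norm on matrices. Fix $t\ge3$ and an integer

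$$K\ge(2M)^{C_0M}L^2\log t,$$

where $C_0$ is a large absolute constant. Put $d=M(M+L+1)$ and $m_0=K\cdot M!$. Let $n$ be the least number $2^jm_0\ge t$ with $j\ge1$, so that $n\le2K^2t$.

Let $\Theta\subset\mathbb R^d$ be the set of pairs $\theta=(A,B)$, over the alphabet $[L]\cup\{\dagger\}$, whose entries are multiples of $(tK)^{-10}$. The choice of $C_0$ makes every factor $(2M)^{O(M)}$ below at most $K$. It also ensures

$$|\Theta|,\quad n,\quad(t+1)^{2M},\quad K^{20M^2}\ \le\ e^{K/100}.$$

**Kernels.** A *kernel* $G$ is a finite family of nonnegative $M\times M$ matrices $G(a)$, indexed by symbols, whose sum $\bar G$ is stochastic. From state $i$, it emits $a$ and moves to $j$ with probability $G(a)_{ij}$. An HMM has kernel $G_\theta(o)_{ij}=A_{ij}B_{jo}$. We write $\mathbb P^i$ and $\mathbb E^i$ for the process started from $X_0=i$.

For a word $x$, let $G(x)$ be the ordered product of its matrices. Words of length $m$ form the alphabet of a kernel $G^m$. Define

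$$\|G-G'\|=\max_i\sum_{a,j}|G(a)_{ij}-G'(a)_{ij}|.$$

Telescoping gives $\|G^m-G'^m\|\le m\|G-G'\|$.

A family of kernels $(G_\theta)_{\theta\in S}$, with $S\subseteq\Theta$, is *$(\eta,D)$-flat* if:

- every entry agrees on $S$ with a polynomial in $\theta$ of degree at most $D$; and
- $G_\theta\le e^\eta G_{\theta'}$ entrywise for all $\theta,\theta'\in S$.

The *defect* $\gamma(G)\le2$ is the larger of $\|\bar G^2-\bar G\|$ and

$$\max_i\ \mathbb E^i\,\mathrm{TV}\big(\mathbb P(X_3\in\cdot\mid X_2,X_4,O_{1:4}),\ \mathbb P(X_3\in\cdot\mid X_1,O_{1:4})\big).\tag{2}$$

The expectation in (2) is the total variation distance between $P(c,u,v)$ and $P(c,u)P(v\mid c)$, where $c=(X_1,O_{1:4})$, $u=(X_2,X_4)$ and $v=X_3$. The second law is a 3-Lipschitz function of the first in $\ell_1$. Hence

$$|\gamma(G)-\gamma(G')|\le C\|G-G'\|.\tag{3}$$

**Classical facts.**

- *Birkhoff [10].* Hilbert's distance between positive vectors is $\max_{i,j}\log(u_iv_j/u_jv_i)$. A positive matrix whose image has diameter $\Delta$ contracts this distance by the factor $\tanh(\Delta/4)$.
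- *Dmitriev–Dynkin [17].* Every eigenvalue $\lambda$ of an $M\times M$ stochastic matrix satisfies $|1-\lambda|\sin(\pi/M)\le\mathrm{Re}(1-\lambda)$.
- *Ville's inequality.* A nonnegative supermartingale started at 1 ever exceeds $x$ with probability at most $1/x$.

**Lemma A.1.** *Let $f$ be a polynomial map of degree at most $D$ from $\mathbb R^d$ to a Euclidean space. If $N$ points in its image have all pairwise distances in $[\rho,\rho']$, then $N\le(CdD(\rho'/\rho)^2)^{2d}$.*

*Proof.* Let $r=\lceil(\rho'/\rho)^2\log2N\rceil$. The matrix with entries $(1-|f(\theta_a)-f(\theta_b)|^2/\rho'^2)^r$ has unit diagonal and other entries in $[0,1/(2N)]$, so it is invertible. Its rows are evaluations of polynomials of degree at most $2Dr$. Therefore $N\le(2Dr+1)^d$. Conclude using $\log2N\le2d(2N)^{1/(2d)}$. ∎

**Lemma A.2.** *Let $\Pi$ be stochastic with $\|\Pi^2-\Pi\|\le\gamma$. Let $v\ge0$ and $w=\Pi v$, and let $i$ maximize $w$. For all $j\ge0$,*

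$$(\Pi^jw)(i)\ge(1-j\gamma)\|w\|-\gamma\|v\|.$$

*Proof.* Use $\|\Pi w-w\|\le\gamma\|v\|$ and $\|\Pi^j-\Pi\|\le(j-1)\gamma$ for $j\ge1$. ∎

## B The Time Scales of an HMM

**Lemma B.1.** *For each $\theta\in\Theta$ there are scales $m_0<m_1<\dots<m_R=n$, with $R\le M^2$ and each $m_r/m_0$ a power of two, such that*

$$\gamma(G_\theta^{m_r})\le K^8\,m_r/m_{r+1}\qquad(0\le r<R).$$

*Proof.* Write $G=G_\theta$.

• **Choice of scales:** For two-element sets $I,J\subseteq[M]$, let $G(x)_{IJ}$ be the corresponding $2\times2$ submatrix. Put

$$a_s(I)=\sum_{|x|=s}\sum_J|\det G(x)_{IJ}|^{1/2}.$$

Cauchy–Schwarz gives $a_s(I)\le M$. Cauchy–Binet then gives $a_{s+s'}(I)\le Ma_s(I)$.

The *threshold* of a pair $I$ is the least $s$ with $a_s(I)\le1/(eM)$. The threshold of an eigenvalue $\lambda$ of $A$ is $1/(1-|\lambda|)$. Thresholds may be infinite, and fewer than $M^2$ are finite.

Given $k=m_r<n$, let $T$ be the minimum of $n$ and all thresholds that are at least $k/K^2$. Let $m_{r+1}$ be the least $2^jm_0>K^2T$, capped at $n$. Each step reaches $n$ or permanently passes a threshold, so $R\le M^2$. Also $k<m_{r+1}\le2K^2T$.

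It therefore suffices to prove $\gamma(G^k)\le K^5\zeta$, where $\zeta=k/T$. Since defects are at most 2, we may assume $\zeta<K^{-4}$. Call a pair or eigenvalue *fast* if its threshold is below $k/K^2$. All others are *slow*, and have threshold at least $T$.

• **The hidden chain is nearly idempotent:** Let $\lambda$ be slow. Choose $Af=\lambda f$ with $\|f\|=|f(i)|=1$. Then

$$\mathbb E^i|f(X_s)-\lambda^sf(i)|^2\le1-|\lambda|^{2s}\le2s/T.$$

So some path has all these squared errors at most $2M^2/T$ for $0\le s\le M$. Two states on that path coincide. Since $|\lambda|^M\ge1/2$, there is $1\le q\le M$ such that $z=1-\lambda^q$ satisfies $|z|^2\le32M^2/T$.

Now $2\,\mathrm{Re}\,z=|z|^2+1-|\lambda|^{2q}\le CM^2/T$. The Dmitriev–Dynkin bound for $A^q$ gives $|z|\le CM^3/T$. As $q$ divides $k/K$, we obtain $|1-\lambda^{k/K}|\le\zeta$. Fast eigenvalues satisfy $|\lambda|^{k/K}\le e^{-K}$.

Let $E=A^{k/K}$, and let $V$ be the sum of the generalized eigenspaces of the slow eigenvalues. The matrix $\zeta((1+\zeta)I-E)^{-1}$ is stochastic, and its eigenvalues on $V$ have modulus in $[1/2,1]$. By Cayley–Hamilton, its inverse on $V$ has norm at most $4^M$. That inverse is $I+(I-E)/\zeta$, so

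$$\|(I-E)|_V\|\le(4^M+1)\zeta.$$

The product of $E-\lambda^{k/K}I$ over the fast eigenvalues, with multiplicity, maps into $V$. It is within $2Me^{-K}$ of a power $E^j$ with $j\le M$. Hence $\|(I-E)E^M\|\le K\zeta$. Telescoping gives, for $\Pi=A^k=E^K$,

$$\|\Pi^2-\Pi\|\le K^2\zeta.\tag{4}$$

• **A filter rarely splits across a slow pair:** For $1\le s\le3k$, let $\pi_s=\mathbb P^i(X_s\in\cdot\mid O_{1:s})$ and

$$z_s(i)=\mathbb E^i\sum_{\{a,b\}\text{ slow}}\min(\pi_s(a),\pi_s(b)).$$

For a word $x$, let $p_a(x)$ be the sum of row $a$ of $G(x)$, and let $f_a(x)$ be that row normalized. Then

$$\sum_J|\det G(x)_{\{a,b\}J}|\le p_ap_b\|f_a-f_b\|_1.$$

If $\{a,b\}$ is slow and $q<T$, then $a_q(\{a,b\})>1/(eM)$. Two applications of Cauchy–Schwarz give

$$\sum_{|x|=q}\min(p_a,p_b)\,\|f_a-f_b\|_1^2\ge\frac1{4e^4M^8}.\tag{5}$$

Let $T'=\lfloor T\rfloor$. The vectors $F_u=\mathbb P(X_{T'}\in\cdot\mid X_{0:u},O_{1:T'})$ form a martingale in the simplex. Their expected squared Euclidean increments over disjoint intervals therefore sum to at most 1.

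Condition on $X_u=i$ and $O_{u+1:u+s}$. Then $X_{u+s}$ has law $\pi_s$, and $F_{u+s}=f_{X_{u+s}}(O_{u+s+1:T'})$. The vector $F_u$ does not depend on $X_{u+s}$. For any vector $F$,

$$\|f_a-F\|_1^2+\|f_b-F\|_1^2\ge\tfrac12\|f_a-f_b\|_1^2.$$

Thus (5) implies $\mathbb E[\|F_{u+s}-F_u\|_2^2\mid X_u=i]\ge cM^{-11}z_s(i)$.

The intervals $[jk,jk+s)$ split into three disjoint families. Consequently

$$\sum_{0\le j\le T'/k-3}\Pi^jz_s\le K\quad\text{entrywise}.$$

Apply Lemma A.2 with $v=z_s$ and (4), and sum over $0\le j\le1/(2K^2\zeta)$. Since $\|z_s\|\le M^2$, this yields

$$\|\Pi z_s\|\le CK^3\zeta.\tag{6}$$

• **Conditional near-independence:** Start from $i$, and let $u\in\{k,2k\}$. Let $P$ be the matrix of the law of $(X_u,X_{u+k})$ given $O_{1:3k}=x$. Its $\ell_1$ distance from the product of its marginals is at most $4\sum_{I,J}|\det P_{IJ}|$.

Cut $x_{u+1:u+k}$ into $K$ equal words $x^1,\dots,x^K$. Put

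$$\alpha=e_i^\top G(x_{1:u}),\qquad\beta=G(x_{u+k+1:3k})\mathbf1,\qquad p(x)=\mathbb P^i(x).$$

Write $\alpha_I=\prod_{a\in I}\alpha_a$, and likewise $\beta_I$. By Cauchy–Binet,

$$p(x)^2\sum_{I,J}|\det P_{IJ}|\le\sum_{I_0,\dots,I_K}\alpha_{I_0}\prod_{l=1}^K|\det G(x^l)_{I_{l-1}I_l}|\ \beta_{I_K}.\tag{7}$$

Bounding determinants by permanents turns each term into a weight of pairs of hidden paths. Hence the right side is at most $p(x)^2$. Likewise, the terms with $I_l=\{a,b\}$ total at most $p(x)^2\mu_s(a)\mu_s(b)$, where $s=u+lk/K$ and $\mu_s$ is the law of $X_s$ given $O_{1:3k}$. By Jensen's inequality,

$$\mathbb E^i\mu_s(a)\mu_s(b)\le\mathbb E^i\min(\mu_s(a),\mu_s(b))\le\mathbb E^i\min(\pi_s(a),\pi_s(b)).$$

Let $W(x)\le p(x)^2$ be the total of the terms of (7) in which every pair is fast. A fast pair has $a_{k/K}(I)\le1/e$. Also, $\sqrt{\alpha_I}$ and $\sqrt{\beta_I}$ each sum to at most 1 over their words. Therefore

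$$\mathbb E^i\frac{W}{p^2}=\sum_x\frac{W(x)}{p(x)}\le\sum_x\sqrt{W(x)}\le M^2e^{-K}.$$

So the expected distance of $P$ from the product of its marginals is at most

$$4\sum_{l=0}^Kz_{u+lk/K}(i)+4M^2e^{-K}.$$

• **Finalizing the proof:** Given the observations, $(X_k,X_{2k},X_{3k})$ is a Markov chain. Its distance from the law that makes $X_{2k}$ independent of the other two is therefore at most a constant times the sum of the two distances just bounded.

In (2) for $G^k$, the starting state of this calculation is the state after one block, whose law is a row of $\Pi$. By (6), the quantity (2) is at most $CK^4\zeta+CM^2e^{-K}\le K^5\zeta$. Together with (4), this proves the lemma. ∎

## C Crossing One Range of Scales

**Proposition C.1.** *Let $N\le n$ be even and $K^{-20M^2}\le\eta\le K^{-10}$. Let $(G_\theta)_{\theta\in S}$ be any $(\eta,D)$-flat family with $\gamma(G_\theta)\le K^{10}/N$ for all $\theta\in S$. Put $\mathcal N=(KD/\eta)^{Cd}$. Then $S$ can be partitioned into* children *with the following properties.*

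*(a) On each child, $(G_\theta^N)$ is uniformly within $e^{-K/2}$ of a $(K^5\eta,K^4D)$-flat family.*

*(b) Either there are at most $\mathcal N$ children, or there are an integer $h\in[K^{10},N/K^{30}]$ and a* decoder *$\mathcal L$. The decoder maps each $M$-tuple of words of length $2h$ to a set of at most $\mathcal N$ children, and has this guarantee.*

*Let $u^{(i)}$ have the observation law $\mathbb P_\theta^i$ for each $i\in[M]$, with arbitrary dependence across $i$. Cut each $u^{(i)}$ into pieces $u_0^{(i)},u_1^{(i)},\dots$ of length $2h$. With probability at least $1-K^{-15}$, the child containing $\theta$ belongs to $\mathcal L(u_b^{(1)},\dots,u_b^{(M)})$ for every $1\le b\le K$.*

*Proof.* If $N\le2K+2$, take $S$ as its only child. Otherwise fix a reference point $*\in S$.

• **The enlarged model:** Define a kernel with symbols $y=(a,q,a')$, where $q\in[M]$, by

$$\tilde G_\theta(a,q,a')_{ij}=G_\theta(aa')_{ij}\,\frac{G_*(a)_{iq}\,G_*(a')_{qj}}{G_*(aa')_{ij}},\qquad 0/0=0.$$

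It takes two steps of $G_\theta$, from state $Y_{s-1}$ to state $Y_s$. It also reports a midpoint $W_s$, drawn from the *reference* posterior given these two states and the two symbols. This family is $(2\eta,2D)$-flat, and deleting the midpoints recovers $G_\theta^2$.

Each nonzero matrix $\tilde G_\theta(y)$ is within a factor $e^{\pm2\eta}$ of a nonnegative rank-one matrix. So its support is a rectangle, and its image has Hilbert diameter at most $8\eta$. Restricting to a subset of coordinates does not increase Hilbert distance. By Birkhoff's bound, the filter after $K$ symbols is therefore the same, up to a factor $1+O(e^{-K})$, for all initial laws under which these symbols are possible.

Start from the uniform law, and consider the log-ratio between $\theta$ and $*$ of the conditional probability of $y_{K+1}$ given $y_{1:K}$. It is a difference of logarithms of two polynomials. Each has degree at most $2D(K+1)$ and takes values within a factor $e^{\pm2\eta(K+1)}$ of 1.

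Truncate both logarithmic series at order $K$. This gives a polynomial $\phi_\theta(y_{1:K+1})$ of degree at most $3K^2D$, with $|\phi_\theta|\le5K\eta$ on $S$. For every initial law, every $s>K$ and every possible word,

$$\log\frac{\mathbb P_\theta(y_s\mid y_{1:s-1})}{\mathbb P_*(y_s\mid y_{1:s-1})}=\phi_\theta(y_{s-K:s})+O(e^{-K}).\tag{8}$$

Set $\phi_\theta=0$ on impossible words.

• **A metric and two exponential bounds:** For $\theta,\theta'\in S$ and $s\ge0$, put

$$\psi_s=(\phi_{\theta'}-\phi_\theta)(y_{s+2:s+K+2}),\qquad\Delta(\theta,\theta')^2=\sum_i\mathbb E_*^i\psi_0^2\le1.$$

The pseudometric $\Delta$ is the Euclidean distance between images under a polynomial map of degree at most $3K^2D$, so Lemma A.1 applies to it.

Let $\mathcal F_s$ contain all states and symbols of the enlarged model up to time $s$. Let $\Pi=\bar G_\theta^2$. Because $\psi_s$ skips the symbol $y_{s+1}$, we have

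$$\mathbb E_\theta[\psi_s^2\mid\mathcal F_s]=w(Y_s),\qquad w=\Pi v$$

for a vector $0\le v\le1$. Flatness gives

$$\Delta^2/(2M)\le\|w\|\le2\Delta^2.\tag{9}$$

By (8), $\mathbb E_\theta[e^{\psi_s}\mid\mathcal F_s]=1+O(e^{-K})$. Since $|\psi_s|\le10K\eta$, the conditional mean of $\psi_s$ is $-(\frac12+O(K\eta))w(Y_s)+O(e^{-K})$. Taylor expansion now gives

$$\mathbb E_\theta[e^{\psi_s/2}\mid\mathcal F_s]\le\exp\big(-w(Y_s)/10+O(e^{-K})\big),\tag{10}$$

$$\mathbb E_\theta[e^{\pm\omega\psi_s}\mid\mathcal F_s]\le\exp\big(2\omega^2\|w\|+O(\omega e^{-K})\big),\qquad\omega=\frac1{K^2\eta}.\tag{11}$$

Both bounds can be iterated along times spaced $K+2$ apart.

• **The children and part (a):** Let $\rho=\eta/\sqrt N$. Take a maximal $\rho$-separated subset of $S$, and assign each point to a nearest center. The resulting classes are the children, and each has diameter at most $2\rho$.

Let $\theta,\theta'$ lie in one child. Then $N\omega^2\|w\|\le8K^{-4}$. Iterating (11) in each residue class modulo $K+2$, and applying Markov's inequality, gives

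$$\mathbb P_\theta^i\Big(\Big|\sum_{s=0}^{N/2-K-2}\psi_s\Big|>(K+2)K^3\eta\Big)\le4(K+2)e^{-K}.\tag{12}$$

For a word $y$ of length $N/2$, factor a nonzero entry $\tilde G_\theta(y)_{ij}$ into three parts:

- the probability of the first $K+1$ symbols;
- the conditional probabilities of the remaining symbols;
- the final filter probability of $j$.

The middle part is covered by (8). The same truncation approximates the other two log-ratios by polynomials bounded by $5K\eta$; for the final filter, use only the last $K$ symbols. Summing, we get a polynomial $\Phi_\theta$ of degree at most $3K^2D$ with

$$\log\frac{\tilde G_\theta(y)_{ij}}{\tilde G_*(y)_{ij}}=\Phi_\theta(i,y,j)+O(Ne^{-K}).$$

Call $(i,y,j)$ *good* if $\Phi$ oscillates by at most $3K^4\eta$ over the child. By (12) and a union bound over $\theta'$, the remaining triples have probability at most $e^{-0.9K}$, for every $i$ and every $\theta$ in the child.

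Fix a point $\circ$ of the child. On good triples, let $1+r_\theta$ be the order-$K$ Taylor polynomial of the exponential, evaluated at $\Phi_\theta-\Phi_\circ$. On the other triples set $r_\theta=0$. Then $|r_\theta|\le4K^4\eta$, and $r_\theta$ has degree at most $K^4D$. Moreover, $\tilde G_\circ(y)_{ij}(1+r_\theta)$ is within $O(e^{-0.9K})$ of $\tilde G_\theta^{N/2}$ in the kernel norm.

For each $i$, subtract from $r_\theta$ its mean under $\mathbb P_\circ^i$. This produces a kernel and at most doubles the error. The resulting family is $(K^5\eta,K^4D)$-flat. Summing out the midpoints proves (a).

• **Estimation when the midpoints are known:** If $N\le K^{40}$, Lemma A.1 bounds the number of children by $\mathcal N$. Otherwise put $h=\lfloor N/K^{30}\rfloor$.

Fix $\theta$ and $1\le b\le K$. Given the words $u^{(i)}$, extend them independently to runs of the enlarged model, with states $Y^{(i)}$. Piece $b$ of each run has $h$ enlarged symbols. Its *sampled times* are

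$$s=bh,\ bh+(K+2),\ bh+2(K+2),\ \dots\qquad\text{with }s+K+2\le(b+1)h.$$

There are at least $h/(2K)$ of them. Let $\hat\theta\in S$ maximize the sum of $\phi_{\theta'}(y_{s+2:s+K+2})$ over all $M$ runs and all sampled times.

By (10), except with probability $2M|S|e^{-K}$, every run and every $\theta'$ satisfy

$$\tfrac12\sum_s\psi_s+\tfrac1{10}\sum_sw(Y_s^{(i)})\le K.$$

For $\theta'=\hat\theta$, the total of the $\psi_s$ over all runs is nonnegative. The corresponding $w$ therefore satisfies

$$\sum_i\sum_sw(Y_s^{(i)})\le10MK.\tag{13}$$

Call a state $a$ *unlikely* at time $s$ of run $i$ if $\Pi^s(i,a)\le2K^{-18}$. This notion does not depend on $\theta'$. By Markov's inequality, except with probability $4M^2K^{-18}$, every run is in an unlikely state at no more than half of its sampled times.

Suppose $\|w\|\ge1/h$, and let $i$ maximize $w$. We have $\|\Pi^2-\Pi\|\le2\gamma(G_\theta)\le2K^{-20}/h$. Lemma A.2 gives

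$$\mathbb E_\theta^i\big[\|w\|-w(Y_s)\big]\le K^{-18}\|w\|\qquad(s\le(K+1)h).$$

So in run $i$, every state with $w(a)<\|w\|/2$ is unlikely. The left side of (13) is then at least $h\|w\|/(8K)$.

Whether or not $\|w\|\ge1/h$, we conclude that $\|w\|\le80MK^2/h$. By (9),

$$\Delta(\theta,\hat\theta)\le\rho_1:=K^{17}/\sqrt N.\tag{14}$$

• **Simulating the midpoints:** Given the observed pairs $(a_s,a_s')$ of a piece and its first midpoint, generate the later midpoints recursively. Draw $W_{s+1}'$ from the law, under $G_*$, of $X_3$ given

$$X_1=W_s',\qquad O_{2:4}=(a_s',a_{s+1},a_{s+1}').$$

Choose arbitrarily if this event is impossible.

Given the states and observed symbols, the true midpoints are independent. We may therefore couple $W_{s+1}'$ maximally with $W_{s+1}$ at each step. The probability of a first disagreement at a given step is at most the expectation of the distance in (2) for $G_*$, evaluated at

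$$(X_0,\dots,X_4)=(Y_{s-1},W_s,Y_s,W_{s+1},Y_{s+1}).$$

Given $Y_{s-1}$, the law of these states and their symbols is at most $e^{4\eta}$ times their law under $G_*$. So a disagreement occurs somewhere in the piece with probability at most $2h\gamma(G_*)\le2K^{-20}$.

• **Finalizing the proof:** For each of the $M^M$ guesses of the first midpoints, simulate the others independently across runs and compute $\hat\theta$. Put a child in $\mathcal L$ if, for some guess, it lies within $\rho_1$ of $\hat\theta$ with probability at least $1/2$. This defines a deterministic map. Lemma A.1 bounds the number of centers within $2\rho_1$ of any point, which gives $|\mathcal L|\le\mathcal N$.

With the correct guess, the failure probabilities above show that the simulated $\hat\theta$ violates (14) with probability at most $K^{-17}$. By Markov's inequality, $\mathcal L$ misses the correct child with probability at most $2K^{-17}$. A union bound over $b$ proves (b). ∎

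## D A Short List of Models

**The tree.** Put $\eta_r=K^{-10-5(M^2-r)}$ and $D_r=2K^{2+4r}$. Partition $\Theta$ into *roots* by fixing:

- the scale sequence of Lemma B.1;
- the set of zero entries;
- for each nonzero entry, the grid interval of length $\eta_0/(2m_0)$ containing its logarithm.

There are $K^{O(dM^2)}$ roots. The entries of $G_\theta^{m_0}$ are sums of monomials of degree $2m_0$, so this family is $(\eta_0,D_0)$-flat on each root.

Now apply Proposition C.1 recursively, with $N=m_{r+1}/m_r$ at depth $r$. By induction, on each node of depth $r$, the family $(G_\theta^{m_r})$ is within

$$r(m_r/m_0)e^{-K/2}\le e^{-K/3}$$

of an $(\eta_r,D_r)$-flat family. Lemma B.1 and (3) verify the defect hypothesis for that flat family, so the induction continues. At every node, $\mathcal N\le K^{O(dM^2)}$.

Choose a representative of each leaf. Two points in the same leaf satisfy

$$\|G_\theta^n-G_{\theta'}^n\|\le K^{-9}.\tag{15}$$

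**The list.** Let $\ell=\lceil t/K\rceil$. In original symbols, a piece at depth $r$ has length $2hm_r\ge K^3$, and $K+1$ pieces have total length at most $\ell$.

An $M$-tuple of words of length $\ell$ *supports* a leaf if, at every ancestor with a decoder, the next node on the path to that leaf is returned on each of the pieces $b=1,\dots,K$. Support does not depend on the first $K^3$ symbols of the words.

A tuple is *admissible at time $s$* if it consists of $M$ disjoint substrings of $O_{1:s}$, possibly empty, each padded with $\dagger$ to length $\ell$. Let $\Lambda_s$ be the set of representatives of leaves supported by some admissible tuple. These sets increase with $s$.

**Lemma D.1.** *(a) Let $\theta\in\Theta$. If the $i$-th word of a tuple has law within total variation $\xi$ of $\mathbb P_\theta^i$ for every $i$, then the tuple supports the leaf of $\theta$ with probability at least $1-K^{-10}-M\xi$.*

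*(b) Under any HMM with $M$ states, $|\Lambda_t|\le K^{CdM^4}$ with probability at least $1-e^{-K/2}$.*

*Proof.* For (a), first couple each word to one with the exact law. At each of the at most $M^2$ ancestors, couple it to a run of the approximating flat kernel, at cost at most $ne^{-K/3}$ per word. Then apply Proposition C.1(b), which requires only the marginal laws.

For (b), fix a node with a decoder. On words of its piece length, let $\nu$ be the sum of the true laws $\mathbb P^1,\dots,\mathbb P^M$ and a unit mass on $\dagger\cdots\dagger$. Call a child *heavy* if the tuples on which the decoder returns it have $\nu^{\otimes M}$-mass above $1/e$. There are at most $e(M+1)^M\mathcal N$ heavy children.

Fix the positions and lengths of the $M$ substrings. For at least $K-M$ indices $b$, each of the $M$ pieces is entirely data or entirely padding. The data pieces are disjoint. Conditioning in time order shows that all these pieces take prescribed values with probability at most the product of their $\nu$-masses. Hence a child that is not heavy is returned for all $b$ with probability at most $e^{-(K-M)}$.

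Take a union bound over at most $(t+1)^{2M}$ placements and $(M^2+1)|\Theta|$ nodes. Except with probability $e^{-K/2}$, every listed leaf is reached through heavy children at all nodes with decoders. The number of such leaves is at most $(K^{O(dM^2)})^{M^2+1}$. ∎

## E Proofs of Theorems 1 and 2

### E.1 Proof of Theorem 1

Take $K=\lceil(2M)^{C_0M}L^2\delta^{-1}\log t\rceil$. We first work with the true HMM started from a fixed state $X_0=i$. Write $p_s^i=\mathbb P^i(O_{s+1}\in\cdot\mid O_{1:s})$.

• **A sequential predictor:** Define a process law $Q$ as follows. It begins by emitting independent uniform symbols. At each positive multiple $s$ of $\ell$, it computes $\Lambda_s$ from its output so far. If this list is nonempty, then with probability $1/K$ it restarts from a uniform state of a uniformly chosen model in $\Lambda_s$. Any $\dagger$ it emits is replaced by the symbol 1.

Let $q_s=Q(O_{s+1}\in\cdot\mid O_{1:s})$. For such a multiple $s$, any $\vartheta\in\Lambda_s$ and any $s<u\le t$,

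$$Q(O_{s+1:u}\mid O_{1:s})\ge\frac1{4KM|\Lambda_s|}\sum_a\mathbb P_\vartheta^a(O_{s+1:u}).\tag{16}$$

• **Models restricted to visited states:** For nonempty $U\subseteq[M]$, obtain $\theta_U$ from the true HMM by making every state outside $U$ absorbing, with emission $\dagger$. Round $\theta_U$ to $\Theta$. This changes its $n$-step kernel by at most $K^{-6}$. Let $\vartheta_U$ represent the leaf of the rounded model. By (15),

$$\|G_{\theta_U}^n-G_{\vartheta_U}^n\|\le K^{-5}.\tag{17}$$

For the analysis, set $\sigma_1=0$ and define recursively:

- $U_r=\{X_{\sigma_1},\dots,X_{\sigma_r}\}$;
- $s_r$, the first multiple of $\ell$ that is at least $\sigma_r+\ell$;
- $\sigma_{r+1}$, the first time at or after $s_r$ when the chain is outside $U_r$.

There are at most $M$ rounds.

• **Four likely events:** We claim that the following hold together with probability at least $1-1/K$.

(i) $|\Lambda_t|\le K^{CdM^4}$. This is Lemma D.1(b).

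(ii) $\vartheta_{U_r}\in\Lambda_{s_r}$ whenever $s_r\le t$.

To see this, fix $U$. For $a\in U$, take the $\ell$ observations following the time $\sigma_r$ at which $X_{\sigma_r}=a$. Overwrite them by $\dagger$ from the first exit from $U$ onward. If no such time exists, use an independent run from $a$ instead. For $a\notin U$, use $\dagger\cdots\dagger$.

By the strong Markov property, word $a$ has law $\mathbb P_{\theta_U}^a$. If $U=U_r$, this tuple is admissible at time $s_r$. Lemma D.1(a) and a union bound over $U$ give failure probability at most $2^M(K^{-10}+MK^{-6})$.

(iii) For every $U$, every positive multiple $s$ of $\ell$, and every $s<u\le t$ with $X_s,\dots,X_u\in U$,

$$\sum_a\mathbb P_{\vartheta_U}^a(O_{s+1:u})\ge K^{-4}\,\mathbb P^i(O_{s+1:u}\mid O_{1:s}).\tag{18}$$

Fix $U$, $s$ and $O_{1:s}$. The words that violate (18), and have no proper prefix that does so, form a prefix-free set. This set has probability at most $K^{-4}$ under each $\mathbb P_{\vartheta_U}^a$. By (17), the true chain emits such a word while staying in $U$ with probability at most $2K^{-4}$. There are at most $2^MK$ choices of $(U,s)$.

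(iv) For every positive multiple $s$ of $\ell$ and every $s<u\le t$,

$$\sum_{j=s}^{u-1}H^2(p_j^i,q_j)\le\frac12\log\frac{\mathbb P^i(O_{s+1:u}\mid O_{1:s})}{Q(O_{s+1:u}\mid O_{1:s})}+3\log K.\tag{19}$$

Indeed, the conditional mean of $\sqrt{q_j(O_{j+1})/p_j^i(O_{j+1})}$ is $1-H^2(p_j^i,q_j)\le e^{-H^2(p_j^i,q_j)}$. Ville's inequality gives failure probability at most $K^{-3}$ for each $s$.

These four failure probabilities sum to at most $1/K$, which proves the claim.

• **Cumulative loss:** On these events, apply (16), (18) and (19) with $s=s_r$ and $u=\min(\sigma_{r+1}-1,t)$, whenever $s<u$. The resulting intervals cover all but at most $2M\ell$ of the times $0,\dots,t-1$. Their total loss is at most

$$V=CdM^5\log K.$$

Consequently, for every starting state $i$,

$$\sum_{s=0}^{t-1}\mathbb P^i\big(H^2(p_s^i,q_s)>\epsilon/16\big)\le\frac tK+2M\ell+\frac{16V}\epsilon.\tag{20}$$

• **From cumulative loss to the last step:** Return to an arbitrary initial law. For $0\le s<t$, let $\hat q_s$ be the rule $q_s$ applied to the last $s$ observations. Put

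$$\tilde p_s=\mathbb P(O_{t+1}\in\cdot\mid X_{t-s},O_{1:t}).$$

Given $X_{t-s}=i$, the pair $(\tilde p_s,\hat q_s)$ has the law of $(p_s^i,q_s)$ under $\mathbb P^i$. So the expected number of $s$ with $H^2(\tilde p_s,\hat q_s)>\epsilon/16$ is at most $M$ times the right side of (20).

Next, $p_t=\mathbb E[\tilde p_s\mid O_{1:t}]$ minimizes $\mathbb E\,\mathrm{KL}(\tilde p_s\|\cdot)$ among functions of $O_{1:t}$. Compare it with the predictor of $\bar{\mathbb P}=M^{-1}\sum_i\mathbb P^i$, applied to the last $s$ observations. The chain rule gives

$$\sum_{s<t}\mathbb E\,\mathrm{KL}(\tilde p_s\|p_t)\le\sum_i\mathrm{KL}\big(\mathbb P^i_{O_{1:t}}\,\big\|\,\bar{\mathbb P}_{O_{1:t}}\big)\le M\log M.$$

By the triangle inequality for $H$, the expected number of $s$ with $H(p_t,\hat q_s)>\sqrt\epsilon/2$ is at most

$$\frac{3M^2t}K+\frac{CdM^6\log K}\epsilon.\tag{21}$$

• **Finalizing the proof:** The first term of (21) is at most $\delta t/4$. So is the second, provided $t\ge CdM^6\log K/(\epsilon\delta)$. Since

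$$\log K=O\big(M\log M+\log(L/\delta)+\log\log t\big),$$

this holds for every $t$ above the bound in Theorem 1.

By Markov's inequality, with probability at least $1-\delta$, more than half of the $\hat q_s$ are within $\sqrt\epsilon/2$ of $p_t$. Let $\hat p$ be the center of a smallest Hellinger ball containing more than half of the $\hat q_s$. On this event, that ball has radius at most $\sqrt\epsilon/2$ and meets the ball of radius $\sqrt\epsilon/2$ about $p_t$. Hence $H^2(p_t,\hat p)\le\epsilon$. ∎

### E.2 Proof of Theorem 2

Take $K=\lceil(2M)^{C_0M}L^2\tau\log t\rceil$ and $t_0=\lfloor t/2\rfloor$. Given $O_{1:t_0}$, let $Q$ generate the continuation from a uniform state of a random model. With probability $1/2$ the model is uniform on $\Lambda_{t_0}$, and otherwise it is uniform on $\Theta$. Use $\Theta$ if the list is empty, and replace $\dagger$ by 1. Define

$$\mathcal R=\log\frac{\mathbb P^i(O_{t_0+1:t}\mid O_{1:t_0})}{Q(O_{t_0+1:t}\mid O_{1:t_0})}.$$

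• **A bound that always holds:** Some grid point dominates $(1-1/t)$ times the true parameter entrywise. From every state, it gives each word of length at most $t$ at least $1/16$ of its true probability. Thus

$$\mathcal R\le\log(32M|\Theta|)\le K.$$

If $t<K$, the middle expression is already $O(d\log K)$.

• **The list contains a good model:** Suppose $t\ge K$, so that $M\ell\le t_0$. Let $\mu$ be the stationary law, and put $E=A^{K^2}-\mathbf1\mu$. The eigenvalues of $E$ have modulus at most $e^{-K}$, and its powers have norm at most 2. Cayley–Hamilton gives $\|E^M\|\le4Me^{-K}$. Hence $\|A^{K^3}-\mathbf1\mu\|\le4Me^{-K}$.

Take the first $M$ consecutive substrings of length $\ell$. Apart from its first $K^3$ symbols, which the decoders ignore, substring $a$ has law within $4Me^{-K}$ of $\mathbb P^a$. Apply Lemma D.1, and the argument for (18) with $U=[M]$ and $s=t_0$. They show that $\mathcal R\le CdM^4\log K$ except with probability $1/K$.

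In both cases, writing $q_s$ for the conditionals of $Q$,

$$\sum_{s=t_0}^{t-1}\mathbb E^i\,\mathrm{KL}(p_s^i\|q_s)=\mathbb E^i\mathcal R\le CdM^4\log K.$$

• **Finalizing the proof:** Define $\hat q_s$ and $\tilde p_s$ as in E.1. Let $\hat p$ be the average of $\hat q_s$ over $t_0\le s<t$. Convexity of KL in each argument gives

$$\mathbb E\,\mathrm{KL}(p_t\|\hat p)\le\frac2t\sum_{s=t_0}^{t-1}\mathbb E\,\mathrm{KL}(\tilde p_s\|\hat q_s)\le\frac2t\sum_i\sum_{s=t_0}^{t-1}\mathbb E^i\,\mathrm{KL}(p_s^i\|q_s)\le\frac{CdM^5\log K}t.\qquad∎$$

## F Lower Bounds

We may add unused symbols, and unused states that jump immediately to an existing state. Neither changes $\lambda_2$. So it suffices to use at most 16 states and 16 symbols.

### F.1 Proof of Theorem 3(a)

All limits are as $\epsilon\to0$, uniformly in $\delta$. Put

$$J=\Big\lfloor\sqrt{\tfrac15\log(1/\epsilon)}\Big\rfloor,\qquad r_j=e^{-jJ}\ge\epsilon^{1/5},\qquad\beta_j=16\sqrt{\epsilon/r_j}\qquad(1\le j\le J).$$

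• **The models:** The *inputs* are independent fair signs $f_s,u_s$ and independent bits $g_s\sim\mathrm{Bernoulli}(2\delta)$, for $s\ge1$. Set $g_0=0$.

Model $j$ has a hidden sign $S_s$, with $S_0$ fair. With probability $r_j$ it sets $S_s=u_s$, and otherwise $S_s=f_sS_{s-1}$. It emits $O_s=(f_s,u_s,g_s,y_s)$, where $y_s$ is a sign of mean $\beta_jg_{s-1}S_{s-1}$.

This is an HMM with 16 symbols and the 16 states $X_s=(S_{s-1},g_{s-1},S_s,g_s)$. From any starting state, the subsequent pairs $(S_s,g_s)$ are i.i.d. with the same law. Thus $A^2$ has rank one and $\lambda_2=0$.

• **Linearizing the filter:** Define $Z_{j,0}=0$ and

$$Z_{j,s}=(1-r_j)f_sZ_{j,s-1}+\sqrt{r_j}\,u_s.$$

Then $\sqrt{r_j}Z_{j,s}$ is the mean of $S_s$ given the inputs. Observing $y_s$ changes the posterior mean of $S_{s-1}$ by at most $2\beta_j$, and each transition shrinks earlier changes by the factor $1-r_j$. Hence

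$$\big|\mathbb E_j[S_s\mid O_{1:s}]-\sqrt{r_j}Z_{j,s}\big|\le2\beta_j/r_j,$$

and so

$$\mathbb E_j[y_{s+1}\mid O_{1:s}]=16\sqrt\epsilon\,g_s\big(Z_{j,s}+O(\epsilon^{1/10})\big).\tag{22}$$

Let $P_j'$ be the law of $O_{1:t}$ under which, given the inputs, the $y_{s+1}$ are independent with means exactly $16\sqrt\epsilon\,g_sZ_{j,s}$. By (22), the KL divergence of model $j$ from $P_j'$ is $O(t\delta\epsilon^{6/5})=o(1)$.

Let $P_0$ make all the $y_s$ independent fair signs, and put $\mathcal L_j=dP_j'/dP_0$.

• **The likelihood ratios are nearly uncorrelated:** We have

$$\mathbb E_0[\mathcal L_j\mathcal L_k\mid\text{inputs}]\le e^{\Gamma_{jk}},\qquad\Gamma_{jk}=256\,\epsilon\sum_{s<t}g_sZ_{j,s}Z_{k,s}.$$

The recursion gives $\mathbb EZ_{j,s}^2\le1$, $\mathbb EZ_{j,s}^4\le3$, and $\mathbb EZ_{j,s}Z_{k,s}\le e^{-J/2}$ for $j\ne k$. It also shows that the covariance of $Z_{j,s}Z_{k,s}$ and $Z_{j,s'}Z_{k,s'}$ is at most $3(1-r_J)^{|s-s'|}$. By the choice of $t$,

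$$\mathbb E\Gamma_{jj}\le\tfrac14\log J,\qquad\mathbb E\Gamma_{jk}\le e^{-J/2}\log J\ \ (j\ne k),\qquad\mathrm{Var}\,\Gamma_{jk}=O(\epsilon^{4/5}\log J).$$

By Chebyshev's inequality, with probability $1-o(1)$, all $\Gamma_{jj}\le\frac12\log J$ and all other $\Gamma_{jk}\le1/J$. On this event, for any fixed interval $I$, the variable

$$\frac1J\sum_j(\mathcal L_j-1)\mathbf1\{Z_{j,t}\in I\}$$

has conditional mean zero and conditional variance at most $J^{-1/2}+2/J$. Its conditional $L^1$ norm is always at most 2, so it tends to zero in $L^1(P_0)$.

The $Z_{j,t}$ are weighted sums of the same independent signs, with weights at most $\sqrt{r_1}$. Their variances tend to $1/2$ and their covariances to zero. By Lindeberg's theorem, any two of them converge to independent $N(0,1/2)$ variables, uniformly over the pair. Therefore

$$\frac1J\sum_j\mathcal L_j\mathbf1\{Z_{j,t}\in I\}\longrightarrow N(0,1/2)(I)\quad\text{in }L^1(P_0).\tag{23}$$

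• **Finalizing the proof:** The bit $g_t$ is independent of the rest of $O_{1:t}$, so we may condition on $g_t=1$. If $H^2(p_t,\hat p)\le\epsilon$, the predicted mean of $y_{t+1}$ is within $2\sqrt{2\epsilon}$ of (22). So $Z_{j,t}$ must lie in an interval of length $1/2$ determined by the prediction.

Every such interval lies in one of finitely many fixed sets: $(-\infty,-1]$, $[1,\infty)$, or $[k/4,(k+3)/4]$ for an integer $|k|\le8$. Each has $N(0,1/2)$-mass below $0.43$. By (23), the conditional success probability, averaged over $j$, is at most $0.43+o(1)$. Some model therefore has failure probability above $\frac12\cdot2\delta=\delta$. ∎

### F.2 Proof of Theorem 3(b)

Apply part (a) with $\delta=1/4$, choosing $\epsilon$ to give the prescribed $t$. Then $\mathbb EH^2\ge\epsilon/4\ge c\log\log t/t$.

For the other term, we follow [3, 6] and use two states. The chain starts in state 1, which emits 0 and is left with probability $1/(2t)$. State 2 emits 1 or 2 with probabilities $\vartheta$ and $1-\vartheta$, and is left with probability $1/\tau$. Then $\lambda_2\le1-1/\tau$. Let $\vartheta$ be uniform on $[0,1]$.

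For $1\le s\le\min(\tau,t-1)$, consider the event that exactly the last $s$ observations are nonzero. These events are disjoint and independent of $\vartheta$, and each has probability at least $1/(16t)$. On the event indexed by $s$, the Bayes squared error for $\vartheta$ is $1/(6(s+2))$.

The next symbol is 1 with probability $(1-1/\tau)\vartheta$, and $H^2\ge\mathrm{TV}^2/2$. So the conditional Bayes risk is at least $1/(48(s+2))$. Summing over $s$ gives $c\log\tau/t$. Taking the larger of the two lower bounds completes the proof. ∎

### F.3 The Factor $1/\delta$ under Rank and Positivity Conditions

Take a stationary two-state chain that switches with probability $1/4$, with emission rows

$$\big(\tfrac34(1-\alpha_1),\ \tfrac14(1-\alpha_1),\ \alpha_1\big),\qquad\big(\tfrac14(1-\alpha_2),\ \tfrac34(1-\alpha_2),\ \alpha_2\big).$$

Compare $(\alpha_1,\alpha_2)=(\alpha,100\alpha)$ with $(100\alpha,\alpha)$, where $\alpha=1/(200t)$. Both models meet the hypotheses of [1, Theorem 1]. They have $\lambda_2=1/2$, and the singular values in that theorem are bounded away from zero.

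Consider histories in which symbol 3 first occurs at time $t$. Each model gives such a history at least $\alpha/2$ times the probability of its first $t-1$ symbols under $\alpha_1=\alpha_2=0$. So the two laws share mass at least $\alpha/2$ on these histories.

On each of them, the two posteriors put mass at least $100/103$ on opposite states. For large $t$, the two predictive laws then differ by at least $0.2$ in total variation. Hence, under one of the models, any predictor has $H^2\ge1/200$ with probability at least $1/(800t)$. For $\epsilon<1/200$, guarantee (1) over this class requires $t=\Omega(1/\delta)$.
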